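\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\winf}{WInf}
\DeclareMathOperator{\wsup}{WSup}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Aff}{\mathbb{A}}
\newcommand{\FR}{\mathbb{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\CC}{\mathcal{C}}
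\newcommand{\UU}{\mathcal{U}}
\newcommand{\NN}{\mathcal{N}}

\begin{document}

\title{\large\bf A Fenchel--Moreau theorem for conjugate mappings via sectional convexity and concavity, with applications to robust vector optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X,Y$ be locally convex Hausdorff spaces, with $Y$ ordered by a closed convex cone $K\ne Y$ having nonempty interior. The conjugate $F^*$ of a mapping $F$ from $X$ to $Y$, defined by the weak supremum, records the optimal values of all linear perturbations of the problem of minimizing $F$. Its epigraph in $\LL(X,Y)\times Y$ need not be convex. Dinh and Long found that it is $k$-sectionally convex for each $k\in\inte K$.

We determine which sets are epigraphs of conjugates of convex set-valued mappings. Such sets have a second property, which we call sectional concavity. We prove that a closed proper epigraph with both properties is the epigraph of the conjugate of a convex mapping, with exactly one family of exceptions: epigraphs of null Lagrangians, such as the determinant. A single direction $k$ suffices as soon as one $k$-section is not a half-space. This yields a Fenchel--Moreau bijection for conjugates with operators as dual variables, with no restriction on dimension and no lattice, smoothness or compactness assumption.

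As an application we describe all families of optimal values that robust convex vector problems can produce. We also show that conjugates of nonconvex mappings cannot be recognized by testing finitely many sections at a time.
\end{abstract}

\section{Introduction}

Throughout the paper, $X\ne\{0\}$ and $Y$ are real locally convex Hausdorff topological vector spaces (lcHtvs), and $K\subsetneq Y$ is a closed convex cone with $\inte K\neq\emptyset$. The dual spaces and the space $\LL(X,Y)$ of continuous linear operators carry the topology of pointwise convergence.

Stable duality for a robust vector problem is a statement about all of its linear perturbations
\[
({\rm RVP}^L)\qquad \winf\{F(x)-L(x):\ x\in C,\ G_u(x)\in -S,\ \forall u\in\UU\},
\]
where $L\in\LL(X,Y)$. If $A$ is the feasible set and $I_A$ is its indicator mapping, the value of $({\rm RVP}^L)$ is $-(F+I_A)^*(L)$. Here the star denotes the conjugation defined by the weak supremum \cite{Kaw,Tan,BGW}. For this reason the vector Farkas lemmas and duality principles of \cite{DGLM,DGLL,DL18,DL,DL21} are expressed through epigraphs of conjugate mappings.

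For $Y=\R$ one knows exactly what these sets are. The Fenchel--Moreau theorem has two halves: a proper closed convex function is determined by its conjugate, and every closed convex proper epigraph in $X^*\times\R$ is the epigraph of a conjugate. For vector mappings the first half exists in several forms. See \cite{Kaw,Tan,BGW} for operators as dual variables, and \cite{Ham,Sch} for pairs of functionals. We know of no version of the second half for the operator conjugate. The first obstacle is that $\epi F^*$ can be nonconvex even for linear $F$ \cite{DGLL}. The closest earlier work is that of Dinh and Long \cite{DL}. They showed that $\epi F^*$ is always \emph{$k$-sectionally convex}, and that this property takes the place of convexity in the qualifying conditions for robust duality. It is natural to ask whether it also takes the place of convexity in the Fenchel--Moreau theorem.

It does, once it is paired with its transpose. Identify $(L,y)$ with the affine mapping $M=L-y$, and write $av$ for the product of a real affine function $a$ and a vector $v\in Y$. Two families of affine subspaces pass through $M$: the sets of all $M+av$ with $v$ fixed, and those with $a$ fixed. A set is $k$-sectionally convex if it is convex in the subspaces of the first family with $v=k$. We call it \emph{sectionally concave} if its complement has convex connected components in each subspace of the second family. For $Y=\R$ the latter condition is void.

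The key result is Theorem \ref{thmB}. It says that a closed proper epigraph $\E\subset\LL(X,Y)\times Y$ is sectionally concave and $k$-sectionally convex for all $k\in\inte K$ if and only if
\[
\E=\epi F^*\qquad\text{or}\qquad \E=\{(L,y):\ y^*(y)\ge P(L)\}.
\]
Here $F\colon X\rightrightarrows Y$ is convex, $y^*$ is a nonzero positive functional, and $P$ is a lower semicontinuous function that is affine on rank-one lines, such as $P=\det$. If one $k$-section of $\E$ is not a half-space, the second case disappears and that single $k$ is enough (Corollary \ref{corFM}). These are rigidity statements. The hypotheses provide one scalar convex function for each $k$-section, and the work lies in showing that all these functions come from one mapping $F$.

The result also has a geometric reading. The complement of $\epi F^*$ consists of the affine mappings whose graphs meet a fixed open convex set. Sets of flats meeting a convex set were studied by Goodman and Pollack \cite{GP}, and we characterize them intrinsically in the ordered setting. An algebraic relative is the theory of coisotropic hypersurfaces in Grassmannians, which goes back to Cayley \cite[Chapter 4]{GKZ}. There one assumes that the normals have rank one. No condition on normals is assumed here.

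Section 2 fixes the notation. Section 3 introduces sectional concavity and the tools for the proofs. Section 4 compares different sections of one set and is the core of the argument. The characterizations are proved in Section 5. Section 6 shows that the hypotheses are needed and treats nonconvex mappings. Section 7 returns to robust vector problems.

\section{Preliminaries and notations}

We fix $k\in\inte K$, denote the positive dual cone of $K$ by $K^+$, and put
\[
B:=\{y^*\in K^+: y^*(k)=1\},\qquad \|c\|:=\min\{t\ge0:\ tk\pm c\in K\}\quad(c\in Y).
\]
Then $\|\cdot\|$ is a continuous seminorm, and every $y^*\in B$ is positive on $\inte K$. The separation theorem gives the following fact.
\begin{equation}\label{sep}
\begin{array}{l}
\text{If $O\subset Y$ is nonempty, open and convex, $O+K\subset O$ and $0\notin O$,}\\
\text{then some $y^*\in B$ is positive on $O$.}
\end{array}
\end{equation}

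We identify $\Aff:=\LL(X,Y)\times Y$ with the space of continuous affine mappings, the pair $(L,y)$ being $x\mapsto L(x)-y$. In the same way $\Aff_0:=X^*\times\R$ is the space of continuous affine real functions. Both carry the topology of pointwise convergence. Vectors and numbers are regarded as constant mappings. For $a\in\Aff_0$ and $v\in Y$, the element $av\in\Aff$ is $x\mapsto a(x)v$. A \emph{rank-one line} is a set $\{M+\tau av:\tau\in\R\}$.

All set-valued mappings $F\colon X\rightrightarrows Y$ are assumed to have a nonempty graph $\gph F$, and $\dom F:=\{x:F(x)\neq\emptyset\}$. We call $F$ \emph{convex} if $\gph F+(\{0\}\times K)$ is convex. Proper $K$-convex single-valued mappings are included, by reading the value $+\infty_Y$ as $\emptyset$.

The weak supremum $\wsup V$ of a nonempty set $V\subset Y$ is the boundary of $V-\inte K$ if this set is not $Y$, and is $\{+\infty_Y\}$ otherwise. Following \cite{Tan,BGW}, we put
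\begin{gather*}
F^*(L):=\wsup\{L(x)-w:(x,w)\in\gph F\},\\
\epi F^*:=\{(L,y)\in\Aff: y\in F^*(L)+K\}.
\end{gather*}
A point of $Y$ lies in $\wsup V+K$ exactly when it does not lie in $V-\inte K$ (see \cite{Tan} or \cite[Section 2]{DL21}). Hence
\begin{equation}\label{epi}
\epi F^*=\{M\in\Aff:\ M(x)-w\notin\inte K,\ \forall (x,w)\in\gph F\}.
\end{equation}
This is the only description of the conjugate that we use.

Let $\Gamma(X,Y)$ be the set of all $F$ such that $\gph F$ is closed and convex, $F(x)+K=F(x)$ for all $x$, and $\epi F^*\ne\emptyset$. The next two lemmas are essentially known. The first is the usual linear scalarization. The second restates the biconjugation theorem of \cite{Ham,Sch} in terms of operators.

\begin{lemma}\label{scal}
Let $F$ be convex. Then $M\in\epi F^*$ if and only if there is $y^*\in B$ with $y^*(w)\ge y^*(M(x))$ for all $(x,w)\in\gph F$.
\end{lemma}

\begin{proof}
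Sufficiency holds because $y^*>0$ on $\inte K$. For necessity apply \eqref{sep} to the set $\{w-M(x):(x,w)\in\gph F\}+\inte K$.
\end{proof}

\begin{lemma}\label{inj}
If $F\in\Gamma(X,Y)$, then
\begin{equation}\label{recover}
F(x)=\{w\in Y:\ M(x)-w\notin\inte K,\ \forall M\in\epi F^*\},\qquad x\in X.
\end{equation}
Every convex $F$ with $\epi F^*\neq\emptyset$ has the same conjugate as exactly one member of $\Gamma(X,Y)$.
\end{lemma}

\begin{proof}
The inclusion ``$\subset$'' follows from \eqref{epi}. Let $w_0\notin F(x_0)$. Separation gives $y^*\in K^+$ and $b\in\Aff_0$ such that $y^*(w)\ge b(x)$ on $\gph F$ and $y^*(w_0)<b(x_0)$. By Lemma \ref{scal}, some pair in $B\times\Aff_0$ also satisfies the first inequality. After adding a small multiple of that pair and normalizing, we have $y^*\in B$. Put $M:=w_0+(b-y^*(w_0))k$. Then $y^*\circ M=b$, so $M\in\epi F^*$, while $M(x_0)-w_0\in\inte K$. This proves \eqref{recover} and uniqueness. For existence, note that \eqref{epi} is unchanged when $\gph F$ is replaced by $\cl(\gph F+(\{0\}\times K))$.
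\end{proof}

\section{Basic tools: Sectional convexity and sectional concavity}

\subsection{The two families of sections}

\begin{definition}
Let $\E\subset\Aff$.
\begin{itemize}[wide,nosep]
\item $\E$ is a \emph{proper epigraph} if it is nonempty, $M-c\in\E$ whenever $M\in\E$ and $c\in K$, and $\E$ contains no set $\{L\}\times Y$.
\item The \emph{$k$-section} of $\E$ at $M\in\Aff$ is the set $\{b\in\Aff_0: M+bk\in\E\}$. As in \cite{DL}, $\E$ is \emph{$k$-sectionally convex} if all its $k$-sections are convex.
\item $\E$ is \emph{sectionally concave} if, for all $M\in\Aff$ and $a\in\Aff_0$, every connected component of $\{v\in Y: M+av\notin\E\}$ is convex.
\item A $k$-section is \emph{flat} if it equals $\{b: b(x)\le\gamma\}$ for some $x\in X$ and $\gamma\in\R$.
\end{itemize}
\end{definition}

A $k$-section of a proper epigraph is stable under subtraction of positive constants, and it contains no line $b+\R$. So it is flat exactly when it is a closed half-space of $\Aff_0$.

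The sectional convexity in the next statement is \cite[Proposition 3.3]{DL}.

\begin{proposition}\label{nec}
For every $F\colon X\rightrightarrows Y$, the set $\epi F^*$ is closed and $k'$-sectionally convex for all $k'\in\inte K$. It is a proper epigraph if it is nonempty. If $F$ is convex, then $\epi F^*$ is sectionally concave.
\end{proposition}

\begin{proof}
For fixed $M,x,w$, the numbers $t$ with $M(x)+tk'-w\notin\inte K$ form an interval. This gives sectional convexity. Closedness and the second assertion are immediate from \eqref{epi}.

Let $F$ be convex. We may assume that $\gph F$ is convex. Fix $M$ and $a$, and call $(x,w)\in\gph F$ a \emph{witness} for $v$ if $M(x)+a(x)v-w\in\inte K$. Let $O^+$, $O^-$ and $O^0$ be the sets of vectors $v$ having a witness with $a(x)>0$, $a(x)<0$ and $a(x)=0$, respectively. Their union is $\{v:M+av\notin\epi F^*\}$. If $O^0\ne\emptyset$, then $O^0=Y$ and there is nothing to prove.

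Let $O^0=\emptyset$. The witnesses for a given $v$ form a convex set, so the open sets $O^+$ and $O^-$ are disjoint. Suppose that $(x_i,w_i)$ is a witness for $v_i$, $i=1,2$, and that $a(x_1)a(x_2)>0$. For $\lambda\in[0,1]$, the point $\lambda(x_1,w_1)+(1-\lambda)(x_2,w_2)$ is a witness for
\[
\frac{\lambda a(x_1)v_1+(1-\lambda)a(x_2)v_2}{\lambda a(x_1)+(1-\lambda)a(x_2)}.
\]
These vectors fill the segment $[v_1,v_2]$. Thus $O^+$ and $O^-$ are convex.
\end{proof}

\subsection{The gauge and the conjugates of the sections}

Let $\E$ be a closed proper epigraph. We use the translative scalarization of \cite{GW},
\[
\varphi(M):=\inf\{t\in\R: M-tk\in\E\},
\]
and call it the \emph{gauge} of $\E$. With the $k$-section at $M$ we associate
\[
g_M(x):=\sup\{b(x): M+bk\in\E\},\qquad D_M:=\{x\in X: g_M(x)<+\infty\}.
\]
The set $D_M$ is convex. If the section is empty, then $g_M\equiv-\infty$ and $D_M=X$.

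\begin{lemma}\label{gauge}
Let $\E$ be a closed, $k$-sectionally convex proper epigraph. Let $M\in\Aff$, $b\in\Aff_0$, $c\in Y$ and $t\in\R$.
\begin{itemize}[nosep]
\item[{\rm(i)}] $\varphi$ is lower semicontinuous (lsc), $\varphi>-\infty$, and $\E=\{\varphi\le0\}$. Moreover, $\varphi(M+tk)=\varphi(M)+t$ and $\varphi(M+c)\le\varphi(M)+\|c\|$. If $c\in K$, then $\varphi(M+c)\ge\varphi(M)$.
\item[{\rm(ii)}] $g_{M+bk}=g_M-b$ and $D_{M+bk+c}=D_M$.
\item[{\rm(iii)}] $\varphi(M+bk)=\sup_{x\in X}[b(x)-g_M(x)]$. In particular, $D_M\ne\emptyset$.
\item[{\rm(iv)}] The following are equivalent: the $k$-section at $M$ is flat; the function $b\mapsto\varphi(M+bk)$ is finite and affine; $D_M$ is a single point $x_M$. In this case
\begin{equation}\label{flat}
\varphi(M+bk)=\varphi(M)+b(x_M),\qquad\forall b\in\Aff_0.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $\{\varphi\le t\}=\E+tk$, and this set is closed. If $\varphi(M)=-\infty$, then $\E$ contains $M+\R k-K=M+Y$, which is excluded. The other claims follow from $\E-K\subset\E$ and $\|c\|k-c\in K$.

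(ii) The first identity is clear. Since $c+\|c\|k\in K$, we have $g_{M+c}\le g_{M-\|c\|k}=g_M+\|c\|$. The same inequality holds with $M$ and $M+c$ exchanged, so $D_{M+c}=D_M$.

(iii) The $k$-section at $M$ is the epigraph of $h(x^*):=\varphi(M+x^*k)$. So $h$ is convex, weak$^*$ lsc and never $-\infty$, and $g_M=h^*$. The scalar Fenchel--Moreau theorem gives $h=h^{**}$, and this also holds if $h\equiv+\infty$.

(iv) If the section is $\{b:b(x)\le\gamma\}$, then $\varphi(M+bk)=b(x)-\gamma$ is affine in $b$. Suppose that $\varphi(M+bk)$ is finite and affine in $b$. By (iii), each $x\in D_M$ gives an affine minorant $b\mapsto b(x)-g_M(x)$, which must have the same linear part. So $D_M$ is a single point. Finally, let $D_M=\{x_M\}$. The section is nonempty because $X\neq\{0\}$, so $g_M(x_M)$ is finite. Now (iii) gives \eqref{flat}, and the section is flat.
\end{proof}

\subsection{Strips and finite-rank classes}

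Suppose that $\E$ is sectionally concave. Taking inverse images under the map $(\tau,t)\mapsto\tau v+tk$, we obtain the following property for all $N\in\Aff$, $a\in\Aff_0$ and $v\in Y$:
\begin{equation}\label{planar}
\text{the components of }\{(\tau,t)\in\R^2: N+\tau av+tak\notin\E\}\text{ are convex.}
\end{equation}

\begin{lemma}\label{strip}
Let $\E$ be a closed proper epigraph satisfying \eqref{planar}, and let $N\in\Aff$.
\begin{itemize}[nosep]
\item[{\rm(i)}] Given $a\in\Aff_0$ and $v\in Y$, put $\ell_\tau:=\{N+\tau av+tak:t\in\R\}$. Suppose that $\ell_0\cap\E=\emptyset$. Then there is an open interval $I\ni0$ such that $\ell_\tau\cap\E=\emptyset$ for $\tau\in I$, and $\ell_\tau\subset\E$ for each finite endpoint $\tau$ of $I$.
\item[{\rm(ii)}] The set $O_N:=\{c\in Y:N+c\notin\E\}$ is nonempty, open and convex, and $O_N+K\subset O_N$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The set in \eqref{planar} is open. Its component containing the line $\{0\}\times\R$ is open and convex, so it is a strip $I\times\R$. Boundary points of a component of an open subset of $\R^2$ lie outside that subset.

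(ii) Only convexity needs proof. Let $c_1,c_2\in O_N$, and consider the set in \eqref{planar} for $N+c_1$, $a=1$ and $v=c_2-c_1$. It contains the broken line through $(0,0)$, $(0,\|v\|)$, $(1,\|v\|)$ and $(1,0)$. Hence it contains the segment from $(0,0)$ to $(1,0)$.
\end{proof}

Let $\FR\subset\Aff$ be the linear span of all mappings $av$. A \emph{class} is a set of the form $M+\FR$. If $X$ or $Y$ is finite-dimensional, then $\Aff$ is the only class.

\begin{lemma}\label{classes}
Let $\CC$ be a class, and let $\Delta\subset X$ be finite.
\begin{itemize}[nosep]
\item[{\rm(i)}] If $N,N'\in\CC$ agree on $\Delta$, then $N'-N=\sum_{i=1}^na_iv_i$ with all $a_i$ vanishing on $\Delta$.
\item[{\rm(ii)}] Every $M\in\Aff$ agrees on $\Delta$ with some member of $\CC$.
\item[{\rm(iii)}] If $F$ is convex, then $\CC\cap\epi F^*$ is dense in $\epi F^*$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), take the $v_i$ linearly independent. For (ii), take $N_0\in\CC$ and a continuous linear projection $p$ of $X$ onto $\spa\Delta$, and use $N:=N_0+(M-N_0)\circ p$. For (iii), let $M\in\epi F^*$. Take $y^*$ from Lemma \ref{scal} and $N$ from (ii). The mapping $N':=N+(y^*\circ(M-N))k$ lies in $\CC$, agrees with $M$ on $\Delta$, and satisfies $y^*\circ N'=y^*\circ M$. So $N'\in\epi F^*$. As $\Delta$ is arbitrary, (iii) follows.
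\end{proof}

\section{Flat and non-flat sections}

The following hypothesis is in force in this section.

\medskip
\begin{tabular}{l|l}
$(\mathcal H)$ & $\E$ is a closed proper epigraph, is $k$-sectionally convex,\\
& and satisfies \eqref{planar}.
\end{tabular}

\subsection{Non-flat sections}

\begin{lemma}\label{nocollapse}
If $a\in\Aff_0$ is not constant on $D_M$, then it is not constant on $D_{M+av}$ for any $v\in Y$.
\end{lemma}

\begin{proof}
Suppose that $a\equiv\gamma_0$ on $D_{M+av}$. Then $D_{M+av}\ne X$, so the $k$-section at $M+av$ is nonempty. By Lemma \ref{gauge}(ii), we may add a mapping $bk$ to $M$ and assume that $\varphi(M+av)<+\infty$. Put
\[
h_\tau(t):=\varphi(M+\tau av+tak).
\]
By Lemma \ref{gauge}(iii), each $h_\tau$ is convex and $h_1(t)=h_1(0)+\gamma_0t$.

Take $x\in D_M$ with $\gamma:=a(x)\ne\gamma_0$, and a real number $\lambda>g_M(x)$. Consider the lines
\[
\ell_\tau=\{M+\lambda k+\tau(a-\gamma)v+t(a-\gamma)k:\ t\in\R\}.
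\]
By Lemma \ref{gauge}(i), the value of $\varphi$ at the point of $\ell_\tau$ with parameter $t$ lies between the two quantities
\[
h_\tau(t)-\gamma t+\lambda\pm|\tau\gamma|\,\|v\|.
\]
The line $\ell_0$ misses $\E$, because $\lambda+t(a-\gamma)$ takes the value $\lambda>g_M(x)$ at $x$. The line $\ell_1$ meets $\E$, because $\gamma\ne\gamma_0$. So the interval in Lemma \ref{strip}(i) has a right endpoint $\tau(\gamma)\in(0,1]$. It follows that
\begin{equation}\label{below}
t\mapsto h_\tau(t)-\gamma t\ \text{ is bounded below for each }\tau\in[0,\tau(\gamma)).
\end{equation}
For $\tau=\tau(\gamma)$ the same function is bounded above. A convex function on $\R$ that is bounded above is constant. Hence $h_{\tau(\gamma)}$ is affine with slope $\gamma$.

The set $a(D_M)$ is an interval with more than one point. So the construction applies to two different numbers $\gamma,\gamma'\in a(D_M)\setminus\{\gamma_0\}$. The slopes differ, so $\tau(\gamma)\neq\tau(\gamma')$, say $\tau(\gamma)<\tau(\gamma')$. By \eqref{below} for $\gamma'$, the function $h_{\tau(\gamma)}(t)-\gamma't$ is bounded below. But it is affine with slope $\gamma-\gamma'\neq0$, a contradiction.
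\end{proof}

\begin{proposition}\label{pointwise}
Suppose that the $k$-section at $M$ is not flat, and let $\CC=M+\FR$. Then $D_N=D_M$ for all $N\in\CC$. Moreover, if $N,N'\in\CC$ and $N(x)=N'(x)$, then $g_N(x)=g_{N'}(x)$.
\end{proposition}

\begin{proof}
We claim that, for all $a\in\Aff_0$ and $v\in Y$,
\begin{equation}\label{move}
D_{M+av}=D_M,\qquad\text{and}\qquad g_{M+av}(x)=g_M(x)\ \text{ whenever }a(x)=0.
\end{equation}

$\bullet$ \emph{Step 1.} Suppose that $a$ is not constant on $D_M$, and let $a(x)=0$. Take any $b\in\Aff_0$ with $b(x)>g_M(x)$, and form the lines $\ell_\tau$ of Lemma \ref{strip}(i) with $N=M+bk$. Then $\ell_0$ misses $\E$. If some $\ell_\tau$ were contained in $\E$, we would have $b+ta\le g_{M+\tau av}$ for all $t\in\R$. Then $a$ would vanish on $D_{M+\tau av}$, contrary to Lemma \ref{nocollapse}. Hence $I=\R$, and in particular $M+av+bk\notin\E$. This proves $g_{M+av}(x)\le g_M(x)$. By Lemma \ref{nocollapse}, the same argument applies to $M+av$ and $-v$, and gives the opposite inequality.

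Now let $x\in X$ be arbitrary, and apply this equality to $a-a(x)$. It shows that $x\in D_M$ if and only if $x\in D_{M+(a-a(x))v}$. The last set equals $D_{M+av}$ by Lemma \ref{gauge}(ii). So \eqref{move} holds for this $a$.

$\bullet$ \emph{Step 2.} Suppose that $a$ is constant on $D_M$, and let $x\in X$. Since $D_M$ has at least two points, there is $a'\in\Aff_0$ that vanishes at $x$ and is not constant on $D_M$. Then $a-a'$ is not constant on $D_M$ either. Apply Step 1 to $a'$ at $M$, and then to $a-a'$ at $M+a'v$. This proves \eqref{move}.

$\bullet$ \emph{Step 3.} By \eqref{move} and induction, $D_N=D_M$ for all $N\in\CC$. So \eqref{move} holds at every point of $\CC$. The last assertion now follows from Lemma \ref{classes}(i) with $\Delta=\{x\}$.
\end{proof}

Thus, in a given class, either all $k$-sections are flat or none is. We speak of \emph{flat} and \emph{non-flat} classes.

\begin{proposition}\label{build}
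For each non-flat class $\CC$ there is a convex $F\colon X\rightrightarrows Y$ with $\E\cap\CC=\epi F^*\cap\CC$.
\end{proposition}

\begin{proof}
Put $W:=\{(x,N(x)): N\in\CC,\ x\in X,\ g_N(x)<0\}$. By Lemma \ref{gauge}(iii), $N\notin\E$ if and only if $g_N(x)<0$ for some $x$. By Proposition \ref{pointwise}, for $N\in\CC$ the inequality $g_N(x)<0$ is equivalent to $(x,N(x))\in W$. So a member of $\CC$ lies outside $\E$ exactly when its graph meets $W$. In particular $W\neq\emptyset$. Define $F$ by $\gph F:=\co W$.

Let $N\in\CC\setminus\E$, and take $x$ with $g_N(x)<0$. For small $\varepsilon>0$ we have $g_{N-\varepsilon k}(x)<0$, so $N(x)-\varepsilon k\in F(x)$. By \eqref{epi}, $N\notin\epi F^*$.

Let $N\in\CC\cap\E$. By Lemma \ref{strip}(ii) and \eqref{sep}, some $y^*\in B$ is positive on $O_N$. If $(x,w)\in W$, then the graph of $N+(w-N(x))\in\CC$ meets $W$, so $w-N(x)\in O_N$. Thus $y^*(w-N(x))>0$ on $W$, and hence on $\co W$. By Lemma \ref{scal}, $N\in\epi F^*$.
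\end{proof}

\subsection{Flat sections}

\begin{proposition}\label{concave}
On a flat class $\CC$, the gauge $\varphi$ is finite and is concave along every rank-one line.
\end{proposition}

\begin{proof}
Finiteness is part of Lemma \ref{gauge}(iv). Fix $N\in\CC$, $a\in\Aff_0$ and $v\in Y$. For $\tau,\gamma\in\R$ put
\[
\xi(\tau):=a(x_{N+\tau av}),\qquad \chi_\gamma(\tau):=\varphi(N+\tau(a-\gamma)v).
\]
Adding a constant to $M$ does not change $x_M$. So \eqref{flat} gives
\begin{equation}\label{chi}
\varphi\big(N+\lambda k+\tau(a-\gamma)v+t(a-\gamma)k\big)=\lambda+\chi_\gamma(\tau)+t(\xi(\tau)-\gamma).
\end{equation}
Take $\gamma=\xi(0)$ and $\lambda>-\varphi(N)$. For $\tau=0$, the right-hand side is positive for all $t$. By Lemma \ref{strip}(i), the same holds for all $\tau$ near $0$, which forces $\xi(\tau)=\xi(0)$. This argument applies at each point of the line $N+\R av$. So $\xi$ is locally constant, hence equal to a constant $\xi_0$.

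Now take $\gamma\ne\xi_0$ and $\lambda=0$. By \eqref{chi} and \eqref{planar}, the set
\[
\{(\tau,t):\ \chi_\gamma(\tau)>t(\gamma-\xi_0)\}
\]
is open and has convex components. It meets each line $\{\tau\}\times\R$ in a half-line. The projections of its components to the $\tau$-axis are therefore disjoint open sets covering $\R$, so there is only one component. The set is thus convex, which means that $\chi_\gamma$ is concave. Finally, $|\chi_\gamma(\tau)-\chi_0(\tau)|\le|\gamma\tau|\,\|v\|$. Letting $\gamma\to0$ with $\gamma\neq\xi_0$, we see that $\chi_0$ is concave.
\end{proof}

\begin{proposition}\label{allflat}
If one class is flat, then all classes are flat. In this case, for each $M\in\Aff$ there is a finite set $\Delta_M\subset X$ such that $\varphi(N)=\varphi(M)$ for all $N\in\Aff$ that agree with $M$ on $\Delta_M$.
\end{proposition}

\begin{proof}
The gauge is lsc and never $-\infty$. So for each $M$ there is a finite set $\Delta_M$ such that $\varphi$ is bounded below on
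\[
\NN_M:=\{N\in\Aff: N=M\text{ on }\Delta_M\}.
\]
Let $\CC$ be a flat class. By Lemma \ref{classes}(i), any two points of $\CC\cap\NN_M$ are joined by a finite chain of rank-one lines contained in $\CC\cap\NN_M$. On each of these lines $\varphi$ is concave and bounded below, hence constant. By Lemma \ref{classes}(ii), $\CC\cap\NN_M$ is dense in $\NN_M$. So $\varphi$ has a constant value $\psi_\CC(M)\in\R$ on $\CC\cap\NN_M$, and lower semicontinuity gives
\begin{equation}\label{major}
\varphi\le\psi_\CC(M)\quad\text{on }\NN_M.
\end{equation}

Fix $M\in\Aff$. Given finitely many $b_j\in\Aff_0$, choose $N\in\CC$ agreeing with $M$ on all the sets $\Delta_{M+b_jk}$. Then
\[
\psi_\CC(M+b_jk)=\varphi(N+b_jk)=\varphi(N)+b_j(x_N)\quad\text{for all }j.
\]
Hence $b\mapsto\psi_\CC(M+bk)$ is affine. By \eqref{major} it majorizes the convex function $b\mapsto\varphi(M+bk)$, which is therefore finite and affine as well. So the $k$-section at $M$ is flat.

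We now know that \eqref{major} holds for every class. Applied to the class of a point $N\in\NN_M$, it gives $\varphi\le\varphi(N)$ on $\NN_M$. Thus $\varphi$ is constant on $\NN_M$.
\end{proof}

\begin{lemma}\label{point}
Suppose that all $k$-sections are flat and that
\begin{equation}\label{eval}
\varphi(M+av)=\varphi(M+a(x_M)v),\qquad\forall M\in\Aff,\ a\in\Aff_0,\ v\in Y.
\end{equation}
Then $\E=\epi F^*$ for a convex $F$ whose domain is a single point.
\end{lemma}

\begin{proof}
Apply \eqref{eval} at $M+bk$, then \eqref{flat}, and then \eqref{eval} at $M$. This gives
\[
\varphi(M+av+bk)=\varphi(M+a(x_M)v)+b(x_M)=\varphi(M+av)+b(x_M)
\]
for all $b\in\Aff_0$. Hence $x_{M+av}=x_M$, and $x_N$ is the same point $\bar x$ for all $N\in\FR$. Repeated use of \eqref{eval} gives $\varphi(N)=\varphi(N(\bar x))$ for $N\in\FR$, where $N(\bar x)$ is a constant mapping.

For any $M\in\Aff$, choose $N\in\FR$ agreeing with $M$ on $\Delta_M\cup\{\bar x\}$. Then $\varphi(M)=\varphi(N)=\varphi(M(\bar x))$. So $\E=\{M:M(\bar x)\notin O_0\}$, where $O_0$ is the set in Lemma \ref{strip}(ii) for $N=0$. This set is convex and $O_0+\inte K=O_0$. Take $F(\bar x):=O_0$, and $F(x):=\emptyset$ for $x\ne\bar x$.
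\end{proof}

\section{Epigraphs of conjugate mappings via sectional convexity and concavity}

We can now prove the main results. The first one uses a single direction $k$.

\begin{theorem}[Characterization I]\label{thmA}
Let $\E\subset\LL(X,Y)\times Y$ be a closed proper epigraph, and let $k\in\inte K$. The following statements are equivalent:
\begin{itemize}[nosep]
\item[{\rm(a)}] $\E$ is $k$-sectionally convex and sectionally concave.
\item[{\rm(b)}] Either $\E=\epi F^*$ for some $F\in\Gamma(X,Y)$, or all $k$-sections of $\E$ are flat and the gauge of $\E$ is finite and concave along every rank-one line.
\end{itemize}
\end{theorem}

\begin{proof}
$[{\rm(b)}\Rightarrow{\rm(a)}]$ The first case is Proposition \ref{nec}. In the second case the $k$-sections are half-spaces. Also, each function $v\mapsto\varphi(M+av)$ is concave, so the set where it is positive is convex.

$[{\rm(a)}\Rightarrow{\rm(b)}]$ We use only $(\mathcal H)$. If some class is flat, then Propositions \ref{allflat} and \ref{concave} give the second case. Otherwise, for each class $\CC$, Proposition \ref{build} gives a convex $F_\CC$ such that $\E_\CC:=\epi F_\CC^*$ satisfies $\E_\CC\cap\CC=\E\cap\CC$. Since $\E$ is closed, Lemma \ref{classes}(iii) yields $\E_\CC\subset\E$. For any class $\CC'$ we therefore have
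\[
\E_\CC\cap\CC'\subset\E\cap\CC'\subset\E_{\CC'}.
\]
Taking closures and using Lemma \ref{classes}(iii) again, we get $\E_\CC\subset\E_{\CC'}$. So all the sets $\E_\CC$ coincide. Their common value agrees with $\E$ on every class, and hence equals $\E$. Lemma \ref{inj} completes the proof.
\end{proof}

\begin{remark}\label{domain}
Let $\E=\epi F^*\neq\emptyset$, with $F$ arbitrary. If $w\in F(x)$, then \eqref{epi} gives $g_M(x)\le\|M(x)-w\|$. So $\dom F\subset D_M$, and a flat section forces $\dom F$ to be a single point $\bar x$. Conversely, let $\dom F=\{\bar x\}$. Then $\varphi(M)=\varphi(M(\bar x))$ for all $M$, this value is finite by Lemma \ref{gauge}(i), and all $k$-sections are flat.
\end{remark}

\begin{corollary}[Vector Fenchel--Moreau theorem]\label{corFM}
Fix $k\in\inte K$. The map $F\mapsto\epi F^*$ is a bijection between
\begin{itemize}[nosep]
\item the mappings $F\in\Gamma(X,Y)$ whose domain has more than one point, and
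\item the closed proper epigraphs that are $k$-sectionally convex, sectionally concave, and have a $k$-section that is not a half-space.
\end{itemize}
Its inverse is given by \eqref{recover}.
\end{corollary}

\begin{proof}
Combine Theorem \ref{thmA}, Proposition \ref{nec}, Remark \ref{domain} and Lemma \ref{inj}.
\end{proof}

The conjugates of single-valued $K$-convex mappings with closed $K$-epigraph are those for which each nonempty set \eqref{recover} is a translate of $K$.

When all directions are available, the flat case can be determined completely. We call $P\colon\LL(X,Y)\to\R$ a \emph{null Lagrangian} if it is lsc and $\tau\mapsto P(L+\tau x^*v)$ is affine for all $L\in\LL(X,Y)$, $x^*\in X^*$ and $v\in Y$. For matrices, these functions are exactly the sums of a constant and a linear combination of minors \cite[Chapter 5]{Dac}.

\begin{theorem}[Characterization II]\label{thmB}
A closed proper epigraph $\E\subset\LL(X,Y)\times Y$ is sectionally concave and $k'$-sectionally convex for all $k'\in\inte K$ if and only if one of the following holds:
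\begin{itemize}[nosep]
\item[{\rm(I)}] $\E=\epi F^*$ for some $F\in\Gamma(X,Y)$, which is then unique.
\item[{\rm(II)}] $\E=\{(L,y): y^*(y)\ge P(L)\}$ for some $y^*\in K^+\setminus\{0\}$ and some null Lagrangian $P$.
\end{itemize}
\end{theorem}

\begin{proof}
Sets of type (I) have both properties by Proposition \ref{nec}. For type (II), the function $P(L)-y^*(y)$ is affine on rank-one lines. It is therefore affine on the subspaces of both families, and both properties follow.

Conversely, let $\E$ have both properties, and suppose that (I) fails. Apply Theorem \ref{thmA} to each $k'\in\inte K$. It shows that all $k'$-sections are flat. It also shows that the gauge $\varphi$ for our fixed $k$ is finite and concave on rank-one lines.

Let $x(M,k')$ be the point $x_M$ of Lemma \ref{gauge}(iv) for the direction $k'$. It does not change when a constant is added to $M$. So, if $b\in\Aff_0$ vanishes at $x(M,k')$ and $c\in Y$, then $M+c+bk'\in\E$ if and only if $M+c\in\E$. Hence
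\begin{equation}\label{inv}
\varphi(M+c+bk')=\varphi(M+c)\quad\text{for all }c\in Y,\ \text{ if }b(x(M,k'))=0.
\end{equation}

$\bullet$ \emph{Step 1. The effect of adding $av$.} Fix $M\in\Aff$ and $a\in\Aff_0$, and put
\[
f(v,c):=\varphi(M+av+c),\qquad \xi(k'):=a(x(M,k')).
\]
Let $k'\in\inte K$, $b:=a-\xi(k')$ and $c'\in Y$. The function $\theta(v):=\varphi(M+c'+bv)$ is finite and concave on $Y$, and it is constant on $\R k'$ by \eqref{inv}. Thus $\theta(v+tk')\ge\frac12\theta(2v)+\frac12\theta(0)$ for all $t$. Being concave and bounded below, $t\mapsto\theta(v+tk')$ is constant. Since $M+av+c=M+(c+\xi(k')v)+bv$, it follows that $f$ is invariant under translations by the subspace
\[
\Lambda:=\spa\{(k',-\xi(k')k'):\ k'\in\inte K\}\subset Y\times Y.
\]
Consider the subspace
\[
H_M:=\{h\in Y:\ \varphi(M+c+th)=\varphi(M+c),\ \forall c\in Y,\ t\in\R\}
\]
and the quotient map $\pi\colon Y\to Y/H_M$. By Lemma \ref{gauge}(i), $H_M$ does not meet $\inte K$. The first coordinates of the elements of $\Lambda$ fill $Y$, because $\inte K$ spans $Y$. Also, $(0,h)\in\Lambda$ implies $h\in H_M$. So we can define a linear map $T\colon Y\to Y/H_M$ by $T(v):=\pi(d)$ for $(v,-d)\in\Lambda$. It satisfies
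\begin{gather}
T(k')=\xi(k')\pi(k')\quad\text{for all }k'\in\inte K,\label{T1}\\
\varphi(M+av+c)=\varphi(M+d+c)\quad\text{whenever }\pi(d)=T(v).\label{T2}
\end{gather}

$\bullet$ \emph{Step 2. Some $H_M$ has codimension one.} Since $k\notin H_M$, the alternative is that $\dim(Y/H_M)\ge2$ for all $M$. Assume this, fix $M$ and $a$, and let $k_1,k_2\in\inte K$. If $\pi(k_1)$ and $\pi(k_2)$ are linearly independent, then \eqref{T1} for $k_1$, $k_2$ and $k_1+k_2$ gives $\xi(k_1)=\xi(k_2)$. If they are dependent, we get the same equality by comparing both with some $k_3\in\inte K$ such that $\pi(k_3)$ lies outside their span. So $\xi\equiv\xi(k)=a(x_M)$ and $T=a(x_M)\pi$. Now \eqref{T2} gives \eqref{eval}. By Lemmas \ref{point} and \ref{inj}, (I) holds, a contradiction.

$\bullet$ \emph{Step 3. Conclusion.} Take $M$ with $Y=H_M\oplus\R k$. Let $y^*$ be the linear functional with kernel $H_M$ and $y^*(k)=1$. Then, for $N=M$,
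\begin{equation}\label{add}
\varphi(N+c)=\varphi(N)+y^*(c),\qquad\forall c\in Y.
\end{equation}
By Lemma \ref{gauge}(i), $y^*\le\|\cdot\|$ and $y^*\ge0$ on $K$. So $y^*\in B$. By \eqref{T2}, for each $a$ there is a linear functional $\eta$ on $Y$ with
\[
\varphi(M+av+c)=\varphi(M)+\eta(v)+y^*(c).
\]
Hence $\varphi$ is affine on the rank-one lines through $M$, and \eqref{add} holds for $N=M+av$. In particular $H_{M+av}=H_M$. By induction, $\varphi$ satisfies \eqref{add} and is affine on rank-one lines throughout the class $\CC=M+\FR$.

Let $M'\in\Aff$ and $R_1,R_2,R_3\in\FR$ be arbitrary. Choose $N\in\CC$ agreeing with $M'$ on the three sets $\Delta_{M'+R_j}$ of Proposition \ref{allflat}. Then $\varphi(M'+R_j)=\varphi(N+R_j)$ for $j=1,2,3$. So both properties pass from $\CC$ to all of $\Aff$. Therefore $P(L):=\varphi(L)$ is a null Lagrangian and $\varphi(L-y)=P(L)-y^*(y)$. This is (II).
\end{proof}

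\begin{remark}\label{exceptional}
Consider a set of type (II), normalized by $y^*(k)=1$. If it is the epigraph of the conjugate of some mapping, convex or not, then Remark \ref{domain} gives $P(L)=P(0)+y^*(L(\bar x))$ for some $\bar x\in X$. Conversely, such a $P$ gives a set of type (I), with $\dom F=\{\bar x\}$ and $F(\bar x)$ a half-space. We call all the other sets of type (II) \emph{exceptional}. For $Y=\R$ there are none, and sectional concavity holds automatically. Theorem \ref{thmB} then reduces to the scalar Fenchel--Moreau theorem.
\end{remark}

The proofs also show that the whole question is decided on slices with one variable and two criteria.

\begin{corollary}\label{slices}
Let $\E$ be a closed proper epigraph. Suppose that, for all $M\in\Aff$, $a\in\Aff_0$ and $v\in Y$, there is a convex $F$ such that $\E$ and $\epi F^*$ coincide on the slice
\[
\{M+as+c:\ s,c\in\spa\{k,v\}\},
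\]
whose dimension is at most four. Then $\E$ is of type {\rm(I)}.
\end{corollary}

\begin{proof}
Each line $M+\R ak$, and each plane occurring in \eqref{planar}, lies in a slice. So $(\mathcal H)$ holds by Proposition \ref{nec}. By the proof of Theorem \ref{thmA}, we may assume that all $k$-sections are flat. Fix $M,a,v$ and the corresponding $F$. By \eqref{flat}, the points $M-\varphi(M)k+t(a-a(x_M))k$, $t\in\R$, lie in $\E$, and hence in $\epi F^*$. By \eqref{epi}, $a\equiv a(x_M)$ on $\dom F$. So $M+av$ and $M+a(x_M)v$ agree on $\dom F$. Both lie in the slice, together with their translates by $\R k$. This gives \eqref{eval}, and Lemmas \ref{point} and \ref{inj} apply.
\end{proof}

\section{Examples and the nonconvex case}

In this section $X=\R$, $Y=\R^2$, $K=\R^2_+$ and $k=(1,1)$. Operators are written as $L=(L_1,L_2)$.

\begin{example}
Sectional concavity cannot be dropped, and it is not enough to require it for constant functions $a$. Let
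\[
\E=\{(L,y): y_1+y_2\ge L_1^2+L_2^2\}.
\]
This is a closed convex proper epigraph, and its complement is a half-plane in each set $\{L\}\times Y$. Suppose that $\E=\epi F^*$ for some $F$. Let $w\in F(x)$ and $\varepsilon>0$. The affine mapping with linear part $(x/2,x/2)$ and value $w+\varepsilon k$ at $x$ lies outside $\E$. Letting $\varepsilon\to0$, we get $w_1+w_2\ge x^2/2\ge0$. By \eqref{epi}, the pair $((1,-1),(0,0))$ then lies in $\epi F^*$. But it does not lie in $\E$.
\end{example}

\begin{example}\label{union}
Sectional convexity cannot be dropped either. Any union of sectionally concave sets is sectionally concave. Indeed, if a connected set lies in several sets with convex components, then so does its convex hull. Thus
\[
\E=\{M: M(0)\notin\inte K\}\cup\{M:M(1)\notin\inte K\}
\]
is a closed, sectionally concave proper epigraph. It contains $x\mapsto(4x-1)k$ and $x\mapsto(3-4x)k$, but not their midpoint $k$. So it is not $k$-sectionally convex.
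\end{example}

\begin{example}
The set $\{(L,y):y_1\ge L_2\}$ is exceptional. The set $\{(L,y):y_1+y_2\ge-(L_1-L_2)^2\}$ falls under the second case of Theorem \ref{thmA}(b), but it is not $(1,2)$-sectionally convex. So one direction does not suffice in Theorem \ref{thmB}.
\end{example}

Sectional convexity holds for conjugates of arbitrary mappings, so one may ask for a sectional description of that larger class. The next result rules out every description that inspects only a bounded region and finitely many sections at a time.

\begin{proposition}\label{nonconvex}
There is a closed proper epigraph $\E$ with the following properties.
\begin{itemize}[nosep]
\item[{\rm(i)}] $\E\ne\epi F^*$ for every $F\colon\R\rightrightarrows\R^2$.
\item[{\rm(ii)}] Let $\Sigma$ be the union of a bounded set and finitely many subspaces of the forms $M+\Aff_0v$ and $M+aY$. Then $\E\cap\Sigma=\epi F^*\cap\Sigma$ for some $F$.
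\end{itemize}
\end{proposition}

\begin{proof}
Choose distinct numbers $t_j\ge1$, $j\in\mathbb Z$, and put
\[
M_j(x):=\big(t_j(x-j+1),\ t_j^2(j+1-x)\big),\qquad \E_J:=\bigcup_{j\in J}(M_j-K).
\]
Let $\E:=\E_{\mathbb Z}$. The linear parts $(t_j,-t_j^2)$ lie on a parabola, and no two of them are comparable in the order of $K$.

$\bullet$ \emph{Each $\Sigma$ meets only finitely many sets $M_j-K$.} For fixed $x$, the smaller coordinate of $M_j(x)$ tends to $-\infty$ as $|j|\to\infty$. This settles bounded sets. It also settles $M+aY$ for nonconstant $a$, since the members of this subspace have the same value at the zero of $a$. In the remaining subspaces the linear parts lie on a line, and a line meets the parabola at most twice. In particular, $\E$ is closed. It is clearly a proper epigraph.

$\bullet$ \emph{Proof of {\rm(ii)}.} It suffices to show that $\E_J$ is the epigraph of a conjugate when $J$ is finite and nonempty. Put
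\[
F(x):=\{w: M_j(x)-w\notin\inte K,\ \forall j\in J\}.
\]
Then $\E_J\subset\epi F^*$. Let $M\in\epi F^*$ have linear part $L$. For all $x$ and $\varepsilon>0$ we have $M(x)-\varepsilon k\notin F(x)$. As $J$ is finite, for each $x$ there is $j\in J$ with $M_j(x)-M(x)\in K$. One index $i$ serves for a sequence $x\to+\infty$, and one index $j$ for a sequence $x\to-\infty$. Hence $(t_j,-t_j^2)\le L\le(t_i,-t_i^2)$ coordinatewise. This forces $i=j$ and $L=(t_i,-t_i^2)$, so $M\in M_i-K$.

$\bullet$ \emph{Proof of {\rm(i)}.} Suppose that $\E\subset\epi F^*$, and let $w\in F(x)$. Take $j$ with $|x-j|\le1$. Then $M_j(x)\in K$ and $M_j(x)-w\notin\inte K$, so $-w\notin\inte K$. Hence the zero mapping lies in $\epi F^*$. It does not lie in $\E$.
\end{proof}

\section{Applications to robust convex vector optimization}

Convex set-valued mappings arise from single-valued problems in which some of the variables are left unperturbed. Let $X'$ and $Z$ be lcHtvs, $C\subset X\times X'$ a convex set, and $S\subset Z$ a closed convex cone. Let $\Phi$ be a proper $K$-convex mapping on $X\times X'$, and let $G_u$, $u\in\UU$, be proper $S$-convex mappings on the same space. For $L\in\LL(X,Y)$ consider the problem
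\begin{equation}\label{rvp}
\winf\{\Phi(x,x')-L(x):\ (x,x')\in C,\ G_u(x,x')\in-S,\ \forall u\in\UU\}.
\end{equation}
We assume that its feasible set $A$ meets $\dom\Phi$. The optimal values of all these problems are recorded by the \emph{value epigraph}
\[
\mathcal V:=\{(L,y):\ y+\Phi(x,x')-L(x)\notin-\inte K,\ \forall(x,x')\in A\cap\dom\Phi\}.
\]
Let $\mathcal A_k$ be the qualifying set of \cite{DL}, restricted to these perturbations. It consists of the pairs $(L,y)$ for which there are $z^*\in S^+$ and $u\in\UU$ with
\[
y+\Phi(x,x')-L(x)+z^*(G_u(x,x'))k\notin-\inte K
\]
for all $(x,x')\in C\cap\dom\Phi\cap\dom G_u$. Weak duality is the inclusion $\mathcal A_k\subset\mathcal V$, which always holds. Equality means robust strong duality with multipliers $z^*k$ for every $L$ \cite[Theorem 6.5]{DL}.

\begin{theorem}[Values of robust convex vector problems]\label{thmC}
For a nonempty set $\E\subset\LL(X,Y)\times Y$, the following statements are equivalent:
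\begin{itemize}[nosep]
\item[{\rm(a)}] $\E$ is the value epigraph of some robust convex problem \eqref{rvp}.
\item[{\rm(b)}] $\E$ is a closed proper epigraph, is sectionally concave and $k'$-sectionally convex for all $k'\in\inte K$, and is not exceptional.
\item[{\rm(c)}] $\E=\mathcal V=\mathcal A_k$ for some problem \eqref{rvp} with a linear objective, with $C=X\times X'$, and with one uncertain scalar affine inequality.
\end{itemize}
\end{theorem}

\begin{proof}
$[{\rm(a)}\Rightarrow{\rm(b)}]$ The mapping $F(x):=\{\Phi(x,x'):(x,x')\in A\cap\dom\Phi\}$ is convex, and $\mathcal V=\epi F^*$ by \eqref{epi}. Apply Proposition \ref{nec} and Remark \ref{exceptional}.

$[{\rm(b)}\Rightarrow{\rm(c)}]$ By Theorem \ref{thmB} and Remark \ref{exceptional}, $\E=\epi F^*$ with $F\in\Gamma(X,Y)$. Take $X'=Y$, $\Phi(x,w)=w$, $Z=\R$, $S=\R_+$, and
\begin{gather*}
\UU:=\{(y^*,b)\in B\times\Aff_0:\ y^*(w)\ge b(x),\ \forall(x,w)\in\gph F\},\\
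G_{(y^*,b)}(x,w):=b(x)-y^*(w).
\end{gather*}
The feasible set contains $\gph F$, so $\mathcal A_k\subset\mathcal V\subset\E$. Let $M\in\E$. By Lemma \ref{scal}, $u=(y^*,y^*\circ M)$ lies in $\UU$ for some $y^*\in B$. For all $(x,w)$, the functional $y^*$ vanishes at $w-M(x)+G_u(x,w)k$. So this vector is not in $-\inte K$, and $M\in\mathcal A_k$ with $z^*=1$.

The implication $[{\rm(c)}\Rightarrow{\rm(a)}]$ is trivial.
\end{proof}

\begin{remark}
For convex data, the qualifying set $\mathcal A_k$ is a union of epigraphs of conjugates of convex mappings. By Proposition \ref{nec} and Example \ref{union}, it is always sectionally concave. This explains why the duality principles of \cite{DL} need to ask only for closedness and sectional convexity.
\end{remark}

\end{document}
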